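# On the Price of Removing Redundancy from Message Passing on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing encodes all $h$-hop neighborhoods of a sparse $n$-vertex graph in a computation DAG of size $O(nh)$, but it may repeat a vertex exponentially often. The neighborhood trees of Bause et al. prune repetitions to reduce oversquashing, and their DAG has size $O(n^2)$. We determine how far this can be improved by any scheme that sends messages along edges and reaches all vertices within distance $h$. We consider graphs of maximum degree three and radii $C\log n\le h\le n^{\delta}$.

With $h$ layers and size $n^{2-\varepsilon}$, the worst case forces $2^{\Omega(h)}$ repetitions. It also forces a path-based relative influence of $2^{-\Omega(h)}$, for all nonnegative message weights. With $s\le h/C$ additional layers and size $n^\sigma$, the logarithm of the optimal worst-case number of repetitions is $\Theta(\min\{h,(h/s)^\kappa\log n\})$. The same holds for the inverse influence. Here $\kappa=1$ for $4/3<\sigma<2$, $\kappa=2$ for $8/7<\sigma<4/3$, and so on, and the constants depend on the size exponent. The schemes attaining these bounds need not be isomorphism invariant. Finally, we give graphs on which neighborhood trees repeat each vertex $O(1)$ times, while every scheme with the same number of layers and size $n^{2-\varepsilon}$ repeats some vertex $2^{n^{\Omega(1)}}$ times.

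## 1 Introduction

A message passing neural network (MPNN) with $h$ layers computes the embedding of a vertex from its unfolding tree, which has one node for every walk of length at most $h$. The trees of different vertices share their subtrees, so all embeddings are cheap to compute. However, a vertex reached by few walks can have exponentially little influence on the root. This is a form of *oversquashing* [4, 8].

Bause et al. [5] distinguish two kinds of redundancy. *Information redundancy* is the repeated occurrence of a vertex in one tree, and *computational redundancy* is the repeated evaluation of a subtree. They reduce the first by pruning unfolding trees to $k$-redundant neighborhood trees ($k$-NTs), and the second by merging the trees into a directed acyclic graph (DAG). For $k\in\{0,1\}$ and a graph with $n$ vertices and $m$ edges, the DAG has size $O(nm)$. This bound is quadratic even for sparse graphs. They leave the balance between the two kinds of redundancy to future work. In particular, one may hope that another pruning rule gives the same benefit with a much smaller DAG.

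**Our contribution.** We consider all schemes that send messages along edges and reach every vertex within distance $h$, using $h+s$ layers. On graphs of maximum degree three, we prove the following.

1. *The exponent two cannot be lowered.* For $s=0$ and $C\log n\le h\le n^\delta$, size $n^{2-\varepsilon}$ forces redundancy $2^{\Omega(h)}$ and relative influence $2^{-\Omega(h)}$ in the worst case. Up to the constant in the exponent, this is as bad as not pruning at all (Theorem 3).
2. *Additional layers help, and we determine by how much.* For $C(s+\log n)\le h\le n^\delta$, we give upper and lower bounds that match up to a constant in the exponent. They cover all sizes $n^\sigma$ with $1<\sigma<2$ except $\sigma=4/3,\,8/7,\,16/15,\dots$, where the answer changes (Theorem 3).
3. *The benefit of neighborhood trees needs almost quadratic size.* There are graphs on which $0$- and $1$-NTs have constant redundancy, while size $n^{2-\varepsilon}$ with $s=0$ forces redundancy $2^{n^{\Omega(1)}}$ (Theorem 11).

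The lower bounds assume neither isomorphism invariance nor any expressivity, and they allow unlimited preprocessing. We also show that, on every graph, removing redundancy is closely tied to constructing a hopset (Proposition 4).

## 2 Related Work

**Table 1.** Worst-case bounds for maximum degree three and $C(s+\log n)\le h\le n^\delta$. Here $\sigma_\kappa=2^\kappa/(2^\kappa-1)$. The last three rows follow from Theorem 3.

| Method | Layers | DAG size | Redundancy |
|---|---|---|---|
| Unfolding trees | $h$ | $O(nh)$ | $2^{\Theta(h)}$ |
| $0$-/$1$-NTs [5] | $h$ | $O(n^2)$ | $2^{\Theta(h)}$ |
| One breadth-first search tree per vertex | $h$ | $O(n^2)$ | $1$ |
| Optimal, $1<\sigma<2$ | $h$ | $n^\sigma$ | $2^{\Theta(h)}$ |
| Optimal, $4/3<\sigma<2$ | $h+s$ | $n^\sigma$ | $2^{\Theta(\min\{h,\,(h/s)\log n\})}$ |
| Optimal, $\sigma_{\kappa+1}<\sigma<\sigma_\kappa$ | $h+s$ | $n^\sigma$ | $2^{\Theta(\min\{h,\,(h/s)^\kappa\log n\})}$ |

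Chen et al. [8] relate redundancy to oversquashing and aggregate over paths instead of walks. PathNNs [15] also use paths, and shortest path networks [3] aggregate over distance classes. Bause et al. [5] compare the relative influence in unfolding trees, path trees and neighborhood trees. Neighborhood trees keep all shortest paths, so a chain of 4-cycles joined by edges gives their entry in Table 1. Jia et al. [12] share partial sums within a layer. These works analyze particular architectures, and we know of no earlier size–influence trade-off that covers all pruning rules.

In circuit complexity, Find et al. [9] give matrices with OR-circuits of size $O(n)$ whose duplicate-free circuits need size $\Omega(n^{3/2}/\log^2 n)$. Their gates are not tied to vertices, but their bound concerns only redundancy one. Bernstein et al. [7] prove polynomial lower bounds for shortcuts that may use additional vertices, and extend them to monotone circuits.

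Our tools come from the study of graph distances. The upper bound uses the hopsets of Huang and Pettie [11], which build on emulators of Thorup and Zwick. The thresholds $\sigma_\kappa$ and the recursion in Lemma 9 are those of Abboud, Bodwin and Pettie [2], who prove hopset lower bounds for weighted graphs. We start their recursion from a sparse product in the style of Hesse [10], built on Behrend's sets [6]. Long paths that penalize detours appear in [1], and binary trees are used in [13] to obtain hub labeling lower bounds at degree three.

We add the connection between hopsets and redundancy, an unweighted degree-three construction that is tight in both $h$ and $s$, and the bound on influence. Counting hops does not directly bound influence, since influence can accumulate over exponentially many paths.

## 3 Preliminaries

**Graph theory.** Input graphs are simple and undirected, and $\operatorname{dist}$ denotes their shortest-path distance. A *lazy walk* may either follow an edge or stay in place in each step. A graph is *layered* if its vertices are partitioned into layers $0,\dots,\ell$ and every edge joins consecutive layers. A step is *backward* if it decreases the layer. Logarithms have base two.

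As in [5], DAGs have *nodes*, their edges point from children to parents, and parallel edges are allowed. Recursively following the children of a node $g$ unfolds it into a tree $U_g$. The *size* of a DAG is its number of nodes plus its number of edges.

**Message passing schemes.** The unfolding tree of height $h$ of a vertex $v$ has a node for each walk of length at most $h$ from $v$. The node represents the last vertex of the walk. The $k$-NT is obtained by deleting, with its subtree, every node that represents a vertex $u$ at depth greater than $\operatorname{dist}(v,u)+k$.

**Definition 1 (Scheme).** Let $h\ge1$ and $s\ge0$ be integers. An *$(h,s)$-scheme* for $G$ is a DAG $D$ with maps $\phi\colon V(D)\to V(G)$ and $\xi\colon V(G)\to V(D)$ such that:

1. the two ends of every edge of $D$ represent, under $\phi$, equal or adjacent vertices;
2. $\phi(\xi(v))=v$, and $U_{\xi(v)}$ has height at most $h+s$;
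3. every $u$ with $\operatorname{dist}(u,v)\le h$ is represented in $U_{\xi(v)}$.

We write $H=h+s$ and discard nodes that occur in no tree $U_{\xi(v)}$. Thus every path in $D$ has at most $H$ edges.

Merged unfolding trees, non-backtracking trees, $k$-NTs and trees of simple or shortest paths are all $(h,0)$-schemes. Each node represents a single vertex. This corresponds to the labeling $L=\phi$ in [5], and it holds for every merge DAG when the vertex features are pairwise distinct.

**Definition 2 (Redundancy and influence).** The *redundancy* of a scheme is the largest number of nodes that represent the same vertex in one tree $U_{\xi(v)}$.

Let $\omega$ assign nonnegative weights to the nodes and edges of $D$. The *mass* of a node of $U_{\xi(v)}$ is its weight times the product of the edge weights on its path to the root. The *relative influence* $I(u,v)$ is the fraction of the total mass of $U_{\xi(v)}$ carried by nodes representing $u$. It is zero if the total mass is zero.

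Unit weights give the counting measure of [5, Appendix B]. General weights also cover mean aggregation, degree normalization and fixed attention coefficients. A tree of redundancy $r$ has at most $nr$ nodes, so under unit weights

$$I(u,v)\ge \frac1{nr}\qquad\text{whenever }\operatorname{dist}(u,v)\le h. \tag{1}$$

A message sent directly over distance $d$ can be modeled by a chain of $d$ edges whose inner nodes have weight zero. This preserves influence and uses $d$ layers. The model excludes global nodes that can be reached at no such cost, and it excludes cancellation by negative weights.

## 4 The Price of Non-Redundant Message Passing

For $\kappa\ge1$ let

$$\sigma_\kappa=\frac{2^\kappa}{2^\kappa-1},\qquad \Phi=\min\{h,\ (h/s)^\kappa\log n\},$$

where $h/0=\infty$. Thus $\sigma_1=2$, $\sigma_2=4/3$ and $\sigma_3=8/7$.

**Theorem 3.** Fix an integer $\kappa\ge1$ and a real $\sigma$ with $\sigma_{\kappa+1}<\sigma<\sigma_\kappa$. There are constants $\alpha,\delta,C>0$ such that the following holds for all large $n$ and all integers $h$ and $s\ge0$ with $C(s+\log n)\le h\le n^\delta$.

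1. Every $n$-vertex graph of maximum degree three has an $(h,s)$-scheme of size at most $n^\sigma$ and redundancy at most $2^{C\Phi}$. Under unit weights, it satisfies $I(u,v)\ge2^{-C\Phi}$ whenever $\operatorname{dist}(u,v)\le h$.
2. There is an $n$-vertex graph of maximum degree three on which every $(h,s)$-scheme with at most $n^\sigma$ nodes has redundancy at least $2^{\alpha\Phi}$. Under any nonnegative weights, such a scheme has $I(u,v)\le2^{-\alpha\Phi}$ for at least $n^\sigma$ pairs at distance $h$.

We first prove the upper bound. For the lower bound, we show that a small DAG cannot give much weight to many prescribed paths, and then construct graphs in which messages must follow such paths. Finally, we apply the result to neighborhood trees.

### 4.1 Removing Redundancy with Hopsets

Let $F$ be a set of pairs of distinct vertices. A *hop* is a pair in $E(G)\cup F$, and its length is the distance between its ends. We call $F$ an *$(h,s,\beta)$-hopset* if any two vertices at distance at most $h$ are joined by at most $\beta$ hops of total length at most $H$.

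**Proposition 4.** Let $G$ be any graph with $n$ vertices and $m$ edges.

1. An $(h,s,\beta)$-hopset $F$ yields an $(h,s)$-scheme of size $O((n+m+|F|)H^3)$ and redundancy at most $n^\beta$.
2. For every $L\ge2$, an $(h,s)$-scheme with $S$ nodes and redundancy $r$ yields an $(h,s,\beta)$-hopset with at most $SLH$ pairs and $\beta\le2\log_L(nr)+1$.

*Proof.* For part 1, we may assume $\beta\le H$. Create a node $(x,i,t)$ representing $x$ for all $x\in V(G)$, $0\le i\le\beta$ and $0\le t\le H$, and set $\xi(v)=(v,0,0)$. Consider a hop $xy$ of length $d$, in either direction. If $i<\beta$ and $t+d\le H$, attach $(y,i+1,t+d)$ below $(x,i,t)$ by a new chain of $d$ edges that follows a shortest path.

This is a scheme of the stated size. The nodes of $U_{\xi(v)}$ are grouped by sequences of at most $\beta$ hops from $v$, and the nodes in a group represent distinct vertices. There are at most $\sum_{i\le\beta}(n-1)^i\le n^\beta$ groups.

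For part 2, write $|g|$ for the number of nodes of $U_g$. Put $\{\phi(g),\phi(g')\}$ into $F$ whenever these vertices differ, $g'$ is a descendant of $g$, and $|g'|\ge|g|/L$. Each depth of $U_g$ contains at most $L$ such descendants, so $|F|\le SLH$.

Follow a path from $\xi(v)$ down to a node representing $u$. From the current node $g$, hop to the last node $g'$ on the path with $|g'|\ge|g|/L$, and then take the next edge if there is one. Hops that stay at one vertex are omitted. Each complete round divides the tree size by more than $L$, and the initial size is at most $nr$. The total length is at most $H$. ∎

Taking $L=n^\eta$ for a small constant $\eta$ shows that $\log_n(nr)$ and the number of hops bound each other up to constant factors. On sparse graphs, the conversion changes the size by a factor of at most $n^\eta H^{O(1)}$.

**Theorem 5 (Huang and Pettie [11]).** Fix an integer $\kappa\ge1$. For every $n$-vertex graph and every $0<\gamma\le1$, there is a set $F$ of $O(n^{\sigma_{\kappa+1}})$ pairs such that any two connected vertices $u,v$ are joined by $O(\gamma^{-\kappa})$ hops of total length at most $(1+\gamma)\operatorname{dist}(u,v)$. The implied constants depend only on $\kappa$.

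*Proof of Theorem 3, part 1.* Let $\delta\le(\sigma-\sigma_{\kappa+1})/4$. Merged unfolding trees have size $O(nh)$ and redundancy at most $4^h$. If $s\ge1$, Theorem 5 with $\gamma=s/h$ and Proposition 4 give a second scheme, of size $O(n^{\sigma_{\kappa+1}}h^3)$ and redundancy $n^{O((h/s)^\kappa)}$.

Both sizes are at most $n^\sigma$ for large $n$, and the better scheme has redundancy $2^{O(\Phi)}$. The bound on influence follows from (1), since $\Phi\ge\log n$. ∎

### 4.2 Oversquashing in Small DAGs

Suppose that $G$ has a collection of pairwise disjoint vertex sets, called *gadgets*. The *trace* of a lazy walk is the sequence of gadgets it meets, with immediate repetitions deleted. An *occurrence* of a sequence in a trace or walk is a contiguous copy of it. Occurrences are *non-overlapping* if they share no step. They may share an end.

**Definition 6 (Forcing family).** Let $c\ge1$. Consider distinct pairs $(v_P,u_P)$, $P\in\mathcal P$, each at distance at most $h$ and with $v_P$ in a gadget. Assign to each $P$ a set of sequences of $c+1$ gadgets, called its *windows*. The family is *$(h,H,q)$-forcing* if:

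1. no sequence is a window of two members of $\mathcal P$;
2. the windows of one member start with distinct gadgets;
3. the trace of every lazy walk from $v_P$ to $u_P$ with at most $H$ steps contains $q$ non-overlapping occurrences of windows of $P$.

A node of a scheme can favor only a few windows. If the pairs far outnumber the nodes, most pairs are favored nowhere, and they lose a large factor in every window.

**Lemma 7.** Let $\mathcal P$ be $(h,H,q)$-forcing and let $L\ge H$. For every $(h,s)$-scheme with $S$ nodes and any nonnegative weights, all but at most $SL$ members $P$ satisfy

$$I(u_P,v_P)\le(H/L)^q.$$

*Proof.* The total mass of $U_g$ satisfies

$$Z(g)=\omega(g)+\sum_{e=g'g}\omega(e)Z(g'),$$

where the sum runs over the edges from children of $g$. Define a random *descent* on the nodes with $Z(g)>0$. At $g$, it stops with probability $\omega(g)/Z(g)$, and it moves along $e=g'g$ to $g'$ with probability $\omega(e)Z(g')/Z(g)$.

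These probabilities telescope along each path. Hence $I(u,v)$ is the probability that the descent from $\xi(v)$ stops at a node representing $u$. If $Z(\xi(v))=0$, there is nothing to prove. Under $\phi$, every descent is a lazy walk with at most $H$ steps, so it has a trace.

Call $g$ *active* if $Z(g)>0$ and $\phi(g)$ lies in a gadget. A sequence of $c+1$ gadgets is *likely* at an active node $g$ if the trace of the descent from $g$ begins with it with probability at least $1/L$. At most $L$ sequences are likely at each node. By condition 1, at most $SL$ members of $\mathcal P$ have a window that is likely somewhere. Fix any other member $P$.

Let $f_j$ be the maximum, over active starting nodes, of the probability that the trace contains $j$ non-overlapping occurrences of windows of $P$. Then $f_0=1$. For $j\ge1$, this event requires a time $\tau\in\{0,\dots,H-1\}$ with two properties:

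- At time $\tau$ the descent is at an active node, and the trace of the remaining descent begins with a window of $P$.
- From the time $\tau'$ at which this window is completed by entering its last gadget, the remaining trace contains $j-1$ further non-overlapping occurrences.

Fix $\tau$ and condition on the descent up to time $\tau$. By condition 2, at most one window of $P$ starts at the current gadget. It is not likely, so the first property has probability at most $1/L$. The time $\tau'$ is a stopping time at which the descent is at an active node. By the Markov property, the second property has conditional probability at most $f_{j-1}$.

Summing over $\tau$ gives $f_j\le(H/L)f_{j-1}$. By condition 3, $I(u_P,v_P)\le f_q\le(H/L)^q$. ∎

### 4.3 Constructing Forcing Families

We use the following form of Behrend's construction [6].

**Lemma 8.** Let $a,T,R$ be positive integers with $R\ge aT^{a+1}$. There is a set $B_a\subseteq\mathbb Z_{R^{a+3}}$ of size $R^a$ with the following property. If $1\le t\le T$ and $y,y_1,\dots,y_t\in B_a$ satisfy $y_1+\dots+y_t=ty$, then $y_1=\dots=y_t=y$.

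*Proof.* Encode each $x\in\{0,\dots,R-1\}^a$ by the integer

$$\sum_{i=1}^a x_i(TR)^{i-1}+\|x\|_2^2\,(TR)^a.$$

A sum of at most $T$ codes has no carries in its first $a$ digits to base $TR$. It is also smaller than $aT^{a+1}R^{a+2}\le R^{a+3}$. For the encoded vectors, the equation therefore gives $\sum_jx^{(j)}=tx$ and $\sum_j\|x^{(j)}\|_2^2=t\|x\|_2^2$. Hence $\sum_j\|x^{(j)}-x\|_2^2=0$. ∎

We first build layered graphs with few edges but large degrees. Given $c\ge1$, define

$$
\begin{aligned}
a_1&=c(c+3), & p_1&=a_1+c^2, & e_1&=a_1+c+1,\\
a_{j+1}&=2(a_j+3), & p_{j+1}&=p_j+a_{j+1}, & e_{j+1}&=e_j+a_{j+1}+1.
\end{aligned}
$$

For fixed $j$, induction gives

$$a_j=2^{j-1}c^2+O(c),\qquad p_j=2^jc^2+O(c),\qquad e_j=(2^j-1)c^2+O(c). \tag{2}$$

We call the vertices of the first layer *inputs* and those of the last layer *outputs*.

**Lemma 9.** Let $\kappa,c,T,R$ be positive integers with $R\ge3a_\kappa T^{a_\kappa+1}$. For each $j\le\kappa$ there is a layered graph $M_j$ without isolated vertices that has the following properties.

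1. It has $R^{a_j}$ inputs, $R^{a_j}$ outputs and at most $R^{e_j}$ edges. Its last layer has index $\ell_j\le(c+2j)T^j$.
2. It has $R^{p_j}$ designated input–output paths without backward steps, called *routes*. Each route has $T^j$ edge-disjoint subpaths of length $c$, called its windows. No window of a route is a subpath of another route.
3. Every walk from the first to the last vertex of a route $P$ that makes $b$ backward steps contains at least $T^j-Tb$ non-overlapping occurrences of windows of $P$.

*Proof.* We use induction on $j$.

*The graph $M_1$.* Its vertices are the pairs $(t,z)$ with $0\le t\le cT$ and $z\in(\mathbb Z_{R^{c+3}})^c$. Number the coordinates of $z$ from $0$ to $c-1$. For $t<cT$ and $y\in B_c$, join $(t,z)$ to $(t+1,z')$, where $z'$ arises by adding $y$ to coordinate $t\bmod c$.

A route is given by an input and by $y_0,\dots,y_{c-1}\in B_c$. It adds $y_i$ whenever coordinate $i$ is updated. Its windows are its $T$ consecutive blocks of $c$ edges.

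There are $R^{a_1+c^2}$ routes and $cTR^{a_1+c}\le R^{e_1}$ edges. A window reveals all $y_i$ and one vertex of the route, so it determines the route. A walk with $b=0$ between the ends of a route updates every coordinate $T$ times. By Lemma 8 it equals the route. For $b\ge1$, property 3 is vacuous.

*The graph $M_{j+1}$.* Let $\Gamma=(\mathbb Z_{R^{a_j+3}})^2$, so that $|\Gamma|=R^{a_{j+1}}$. Let $\nu$ map the inputs of $M_j$ bijectively to $B_{a_j}\times\{0\}$, and its outputs bijectively to $\{0\}\times B_{a_j}$.

Create a *cell* $(t,z)$ for all $0\le t\le T+1$ and $z\in\Gamma$. For $1\le t\le T$, the cell is a copy of $M_j$, whose layer order is reversed if $t$ is even. The cells with $t=0$ and $t=T+1$ are single vertices. They are the new inputs and outputs.

For $0\le t\le T$, let $x$ range over the inputs of $M_j$ if $t$ is even, and over its outputs if $t$ is odd. Join vertex $x$ of cell $(t,z)$ to vertex $x$ of cell $(t+1,z+\nu(x))$ by a new path of length $T^j$. We call this path a *connector with label $x$*. In a single-vertex cell, all connectors attach to that vertex.

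A new route is given by $z\in\Gamma$ and a route $P$ of $M_j$, say from $x$ to $x'$. It starts at cell $(0,z)$ and takes connectors with labels $x,x',x,x',\dots$. It crosses each copy of $M_j$ along $P$, in reverse when $t$ is even. Its windows are the $T\cdot T^j$ copies of the windows of $P$, oriented along the new route.

*Properties 1 and 2.* The graph is layered, with

$$\ell_{j+1}=T\ell_j+(T+1)T^j\le(c+2j+2)T^{j+1}.$$

Its number of edges is at most

$$|\Gamma|\bigl(TR^{e_j}+(T+1)T^jR^{a_j}\bigr)\le3T^{j+1}R^{a_{j+1}+e_j}\le R^{e_{j+1}}.$$

There are $|\Gamma|R^{p_j}=R^{p_{j+1}}$ routes. Consider a route that contains a given window. By induction, the window determines $P$, and hence the connector labels. The cell containing the window then determines $z$.

*Property 3.* Consider a walk with $b$ backward steps between the ends of the route given by $z$ and $P$. Whenever it leaves a cell, it enters a connector. It then either reaches the other end, which we call a *crossing*, or first returns to the same end, which we call an *excursion*. A backward crossing implies $b\ge T^j$, and then the claim is vacuous.

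Otherwise there is exactly one crossing for each $t=0,\dots,T$. The values under $\nu$ of their labels have the same sum as on the route. At most $T$ of the indices $t$ are even, and at most $T$ are odd. Applying Lemma 8 in each coordinate of $\Gamma$ shows that the labels are $x,x',x,x',\dots$. Thus the walk crosses the same connectors as the route.

Delete all excursions, and let $b_0$ be their number. In the $t$-th copy of $M_j$, what remains is a walk between the ends of $P$, with $b_t$ backward steps, say. Each excursion contains a backward step, so $b_0+b_1+\dots+b_T\le b$.

By induction, the walk in the $t$-th copy contains at least $T^j-Tb_t$ non-overlapping occurrences. For even $t$, this follows by applying the hypothesis to the reversed walk. Reinserting an excursion destroys at most one of these occurrences. The number that remain is at least

$$\sum_{t=1}^T(T^j-Tb_t)-b_0\ \ge\ T^{j+1}-Tb. \qquad ∎$$

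Properties 2 and 3 with $b=0$ imply that different routes have different pairs of ends. We now reduce the degrees and adjust the lengths to $h$ and $s$.

**Lemma 10.** Fix $\kappa\ge1$ and $\sigma<\sigma_\kappa$. There are constants $\eta,\delta_1,\alpha_1,C_1>0$ with the following property. For all large $n$ and all integers $h$ and $s\ge0$ with $2C_1(s+\log n)\le h\le n^{\delta_1}$, some $n$-vertex graph of maximum degree three has an $(h,h+s,q)$-forcing family of at least $n^{\sigma+3\eta}$ pairs at distance $h$, where $q\ge\alpha_1\Phi/\log n$.

*Proof.* *Parameters.* By (2), we can fix $c$ and $\eta>0$ with $p_\kappa/(e_\kappa+1)>\sigma+3\eta$. Set $C_1=5(c+2\kappa)$ and

$$R=\bigl\lfloor n^{1/(e_\kappa+1)}\bigr\rfloor,\qquad
T=\left\lfloor\min\left\{\Bigl(\frac h{C_1\log n}\Bigr)^{1/\kappa},\ \frac h{2C_1s}\right\}\right\rfloor,\qquad
\lambda=\left\lfloor\frac h{C_1T^\kappa}\right\rfloor.$$

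The assumption on $h$ gives $1\le T\le h$. Rounding down a number that is at least one loses at most a factor of two. Hence

$$\lambda\ge\lfloor\log n\rfloor,\qquad \lambda T^{\kappa-1}\ge\frac h{2C_1T}\ge s,\qquad T^\kappa\log n\ge(4C_1)^{-\kappa}\Phi. \tag{3}$$

Let $\delta_1=1/(2(e_\kappa+1)(a_\kappa+1))$. For large $n$, we have $R\ge3a_\kappa T^{a_\kappa+1}$ and $R\ge8h$. Lemma 9 gives a graph $M=M_\kappa$ with $R^{p_\kappa}\ge n^{\sigma+3\eta}$ routes.

*The graph.* Replace each vertex $x$ of $M$ by a gadget that consists of an edge $x^-x^+$ and two trees, in which every vertex has at most two children. The tree rooted at $x^-$ has one leaf at depth $\lambda$ for each edge from $x$ to the previous layer. The tree rooted at $x^+$ has one such leaf for each edge to the next layer. A tree with no corresponding edges is just its root. These trees exist because $2^\lambda\ge n/2\ge|E(M)|$. Replace each edge of $M$ by a path of length $\lambda$ between its two leaves.

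The result is layered and has maximum degree three. Its last layer has index

$$(3\lambda+1)\ell_\kappa+1\le5\lambda\ell_\kappa\le C_1T^\kappa\lambda\le h.$$

For each output $x$, extend its gadget by a path from $x^+$ to layer $h$. The number of vertices is now at most

$$2|V(M)|+(3\lambda+h)|E(M)|\le8hR^{e_\kappa}\le n.$$

Add isolated vertices until there are exactly $n$.

*The family.* For a route $P$ from $x$ to $x'$, let $v_P=x^-$, and let $u_P$ be the vertex in layer $h$ of the gadget of $x'$. These pairs are distinct and have distance $h$. Identify the gadgets with the vertices of $M$. Then conditions 1 and 2 of Definition 6 follow from property 2 of Lemma 9.

A lazy walk from $v_P$ to $u_P$ with at most $h+s$ steps makes at most $s/2$ backward steps. Its trace is a walk from $x$ to $x'$ in $M$, and each backward step of the trace uses at least $\lambda$ of them. By (3), the trace has at most $s/(2\lambda)\le T^{\kappa-1}/2$ backward steps. Lemma 9 therefore gives $q=\lceil T^\kappa/2\rceil$ non-overlapping occurrences. By (3), we may take $\alpha_1=(4C_1)^{-\kappa}/2$. ∎

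*Proof of Theorem 3, part 2.* Take the graph of Lemma 10, and require $C\ge2C_1$ and $\delta\le\min\{\delta_1,\eta/2\}$. Then $H\le2h\le n^\eta$ for large $n$. Apply Lemma 7 with $L=n^{2\eta}$. At least $n^{\sigma+3\eta}-n^{\sigma+2\eta}\ge n^\sigma$ pairs satisfy

$$I(u_P,v_P)\le n^{-\eta q}\le2^{-\eta\alpha_1\Phi}.$$

Applying this with unit weights and using (1) gives redundancy at least $2^{\eta\alpha_1\Phi}/n$. The assumption on $h$ implies $\Phi\ge C\log n$. For $C\ge2/(\eta\alpha_1)$, both claims thus hold with $\alpha=\eta\alpha_1/2$. ∎

### 4.4 The Cost of Matching Neighborhood Trees

Theorem 3 leaves one possibility open. A small DAG might perform well on all graphs on which neighborhood trees perform well. We rule this out by making shortest paths almost unique.

**Theorem 11.** For every $1<\sigma<2$ there are constants $r$ and $\delta>0$ with the following property. For infinitely many $n$, there are an $n$-vertex graph of maximum degree three and a radius $h$ such that:

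1. the $0$-NTs and $1$-NTs of height $h$ have redundancy at most $r$, so under unit weights $I(u,v)\ge1/(rn)$ whenever $\operatorname{dist}(u,v)\le h$;
2. every $(h,0)$-scheme with at most $n^\sigma$ nodes has redundancy at least $2^{n^\delta}$. Under any nonnegative weights, it has $I(u,v)\le2^{-n^\delta}$ for some pair with $\operatorname{dist}(u,v)\le h$.

*Proof.* Take the constants of Lemma 10 for $\kappa=1$, and let $\delta_0=\min\{\delta_1,\eta/6,1/5\}$. For large $n_0$, set $h_0=\lfloor n_0^{\delta_0}\rfloor$. With $s=0$, the lemma gives a graph $G_0$ on $n_0$ vertices and an $(h_0,h_0,q)$-forcing family of at least $n_0^{\sigma+3\eta}$ pairs, where $q\ge\alpha_1h_0/\log n_0$.

Apply Lemma 12 of Appendix A to $G_0$, with radius $h_0$, $J=h_0$ and $d=\lceil3/\delta_0\rceil$. It gives integer edge weights $0\le w_e\le W$, where $W=O(h_0^3\log n_0)$. Set $\Lambda=(h_0+2)W$ and $h=2\Lambda h_0$. Replace each edge $e$ by a path of length $2(\Lambda-w_e)$.

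For large $n_0$, we have $h\le h_0^6$, and the new graph has at most $n=n_0h_0^5$ vertices. Pad it with isolated vertices to obtain an $n$-vertex graph $G$. The choice of $\Lambda$ ensures that

$$(t+1)(\Lambda-W)>t\Lambda\qquad\text{for all }0\le t\le h_0. \tag{4}$$

*Part 1.* The graph $G$ is bipartite, so its $1$-NTs equal its $0$-NTs. In the $0$-NT of $v$, a vertex $u$ within distance $h$ occurs once for each shortest path from $v$ to $u$.

Consider a shortest path of length at most $h$ between two original vertices. By (4), it uses at most $h_0$ edges of $G_0$ and is a shortest path of $G_0$. Among such paths it has maximum weight. By Lemma 12, there are at most $2^d$ possibilities.

Between two arbitrary vertices, at most one path contains no original vertex. For every other path, there are at most two choices each for its first and last original vertex. The redundancy is therefore at most $r=4\cdot2^d+1$.

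*Part 2.* Keep the gadgets of $G_0$ as sets of original vertices. Each pair $(v_P,u_P)$ has distance at most $h$ in $G$. By (4), a lazy walk between them with at most $h$ steps induces a walk in $G_0$ with at most $h_0$ steps and the same trace. Hence the family is $(h,h,q)$-forcing in $G$.

Apply Lemma 7 with $L=2h$. The number of exceptional pairs is at most

$$2hn^\sigma\le2n_0^\sigma h_0^{16}<n_0^{\sigma+3\eta}.$$

Some pair therefore has influence at most $2^{-q}$, and by (1) the redundancy is at least $2^q/n$. Since $n\le n_0^2$, we have $q-\log n\ge n^{\delta_0/3}$ for large $n_0$. The theorem follows with $\delta=\delta_0/3$. ∎

## 5 Conclusion

On graphs of maximum degree three, the $O(nm)$ size bound for neighborhood trees cannot be lowered by a polynomial factor while keeping their number of layers and their effect on oversquashing. This holds for every scheme that passes messages along edges with nonnegative weights and reaches the whole $h$-hop neighborhood. Additional layers change the picture. In the range of Theorem 3, a small fixed fraction of extra layers permits polynomial redundancy at size $n^{1+\varepsilon}$, and the theorem gives the optimal dependence on that fraction.

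Our bounds do not settle the threshold exponents $4/3,8/7,\dots$ for general $s$, or radii above $n^\delta$. The hopset schemes also make choices that need not be isomorphism invariant. Whether invariant schemes can attain the same trade-off remains open.

## Appendix A: Making Shortest Paths Almost Unique

The isolation lemma [14] makes an optimal path unique, but its weights are too large for Theorem 11. Smaller weights suffice if we allow a bounded number of ties. The proof uses the idea of shifting the weights on an optimal solution, as in [16].

**Lemma 12.** Let $G$ have $n\ge2$ vertices, and let $h,d,J$ be positive integers with $J^d\ge3n^2$. Set $K=3(d+1)Jh^2$ and $W=\lceil2K\ln n\rceil$. There are integer edge weights in $[0,W]$ such that, for every pair at distance at most $h$, at most $2^d$ of its shortest paths have maximum weight.

*Proof.* Choose the weights independently, with $\Pr[w_e=i]$ proportional to $\exp(-i/K)$ for integers $i\ge0$. Each weight exceeds $W$ with probability at most $n^{-2}$. So the probability that some weight exceeds $W$ is less than $1/2$.

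Fix vertices $x,y$ at distance $t$, where $1\le t\le h$. In the rest of the proof, a *path* is a shortest $x$–$y$ path of the unweighted graph. Call $w$ *bad* if more than $2^d$ paths have maximum weight. We show that $\Pr[w\text{ is bad}]\le3J^{-d}$. A union bound over the fewer than $n^2/2$ pairs then proves the lemma.

*A small subgraph with many ties.* A real subspace of dimension at most $d$ contains at most $2^d$ vectors with entries in $\{0,1\}$, because it projects injectively onto at most $d$ coordinates. For each bad $w$, we can thus fix $d+1$ maximum-weight paths with linearly independent edge incidence vectors. Let $X=X(w)$ be the union of their edge sets, so that $|X|\le(d+1)h$.

Every path inside $X$ has maximum weight. To see this, let $\psi(z)$ be the largest weight of a shortest path from $x$ to $z$. Each edge $zz'\in X$, directed away from $x$, lies on a maximum-weight path. Hence $w_{zz'}=\psi(z')-\psi(z)$, and the weights along any path inside $X$ sum to $\psi(y)$.

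*Shifting the weights.* For each $\rho\in\{0,\dots,J-1\}^X$, define $w'$ by adding $2Jh+\rho_e$ to the weight of every $e\in X$. The total increase is at most $K$, so $\Pr[w]\le3\Pr[w']$.

Under $w'$, the weights of the paths inside $X$ differ by less than $Jh$. Any other path misses at least one increase. It is lighter than each of them by at least $2Jh-(t-1)(J-1)\ge Jh$. Thus $w'$ determines $X$: it is the union of the paths whose weight is less than $Jh$ below the maximum.

*Counting preimages.* Given $w'$, and hence $X$, a preimage $(w,\rho)$ is determined by $\rho$. All paths inside $X$ must have the same weight under $w$. This imposes at least $d$ independent linear equations on $\rho$, so there are at most $J^{|X|-d}$ preimages. Therefore

$$\Pr[w\text{ is bad}]=\sum_{w\text{ bad}}\ \sum_\rho J^{-|X(w)|}\Pr[w]\ \le\ 3J^{-d}\sum_{w'}\Pr[w']\ \le\ 3J^{-d}. \qquad ∎$$
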